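# Undiscounted Strategy Synthesis for Neuro-Symbolic Concurrent Stochastic Games with Exact Translations and Imprecise Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuro-symbolic concurrent stochastic games (NS-CSGs) model two finite-state agents that perceive a continuous environment through classifiers. Their discounted values can be approximated by piecewise constant functions, but their undiscounted problems are undecidable. We study NS-CSGs that are played in a bounded region and whose environment moves by translations, with arbitrary real vectors and in any dimension. The motion is exact, but the opponent may perturb the input of the classifier within a margin. We prove that, after any reduction of the margin, stationary strategies with finitely many polyhedral regions suffice. They come within any ε of the optimal probability of safety, and they preserve sure winning for parity objectives. For algebraic data and semialgebraic perception, which includes ReLU classifiers, this gives synthesis algorithms that always terminate. The proof rests on a geometric lemma: when a compact set is translated against a closed set, in some touching position the contact lies in finitely many parallel hyperplanes. The results extend to affine motions whose linear parts generate a finite group. With two rotations of infinite order in three dimensions, the corresponding problem for Büchi objectives is undecidable.

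## 1. Introduction

Stochastic games are a standard model for synthesising controllers that face both chance and an opponent. Yan, Santos, Norman, Parker and Kwiatkowska [1] introduced NS-CSGs to extend this model to agents with neural perception in a continuous environment. They showed that value iteration preserves Borel measurable piecewise constant (B-PWC) functions, and so obtained finite approximations of discounted values and strategies.

Their convergence guarantee depends on the discount. Many specifications, such as never colliding or returning to a depot infinitely often, have none. This raises the question of whether finitely many regions can support a guarantee over an unbounded horizon.

The question is already difficult for vehicles that move by fixed displacements. In the parking example of [1], the displacements generate a lattice and the partition stabilises. With eight compass directions at constant speed, they generate a dense group. Rounding to a grid then introduces an error at every step, and nothing in the dynamics damps these errors.

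We show that an arbitrarily small margin in *perception* is enough to obtain finite solutions. For bounded games with translation dynamics, we prove the following.

- Polyhedral stationary strategies are complete, up to any reduction of the margin, for approximately optimal safety and for surely winning parity objectives (Theorem 1). The perception function may be arbitrary.
- For algebraic data and semialgebraic perception, safety and reachability values can be approximated, and sure winning can be decided, up to any gap between two margins (Theorem 2).

We also show that, once rotations of infinite order are allowed, sure winning for Büchi objectives is undecidable despite the gap (Theorem 3).

As in [1], strategies see the full state. The margin affects the percepts, which determine the available actions, the transitions and failure. We obtain no bound on the number of regions or on the running time.

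### 1.1. Executive summary

Section 3 gives the model and the main theorems. Section 4 defines *certificates*, which are finite graphs of polytopes that witness a win.

A strategy that wins with a margin can be translated by any small vector. We therefore slide the true winning set towards the set of states that have no certificate. Section 5 shows that, in a suitable touching position, the contact lies in finitely many parallel hyperplanes. The game near the contact then has smaller dimension. Section 6 uses induction to certify a contact point, which is a contradiction.

Section 7 applies the same argument to the graphs of value functions. Section 8 derives the algorithms, and Section 9 proves undecidability.

### 1.2. Related work

Fränzle [2], Asarin and Bouajjani [3] and Liu [4] obtain termination or completeness for systems that tolerate a disturbance of the *state* at every step. That hypothesis is much stronger than ours. A vehicle confined to a straight track tolerates perception errors, but cannot correct a sideways drift, however small. Approximate bisimulations [5] use contraction to absorb rounding errors, and translations do not contract. Henzinger and Raskin [6] show that robustness does not by itself make hybrid systems decidable.

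Games with integer displacements in a bounded region are finite [7]. The bounding games of [8] ask whether an integer vector can be kept within *some* bound. Here the region is prescribed and the reachable states may be dense in it. Venel [9] proves that uniform values exist for commuting, deterministic, $\ell_1$-nonexpansive transitions on compact sets. His proof uses convergence to finite cycles, and he notes that it does not cover rotations of the circle. We know of no earlier completeness theorem for finite abstractions of two-player games with arbitrary real translations and undisturbed motion.

Several tools are borrowed. The induction on priorities follows Zielonka [10]. Sliding and inf-convolution are standard in comparison proofs for viscosity solutions [11]. The sets $I(z)$ in Lemma 3 are a variant of Macbeath regions [12]. Lowering an upper bound on a set in which the safety player can remain is familiar from finite games [13, 14]. Section 9 accumulates errors as in Spencer's balancing game [15]; see also [16].

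## 2. Background

We write $B_r$ and $B_r^\circ$ for the closed and open Euclidean balls of radius $r$ about the origin. A *polytope* is the convex hull of a finite set, and may have empty interior. A set is *polyhedral* if it is a finite Boolean combination of half-spaces. A function is *polyhedral* if it takes finitely many values, each on a polyhedral set. Such functions are B-PWC in the sense of [1].

For a finite set $Q$ of *modes*, these notions apply to $Q\times\mathbb R^d$ one mode at a time. Different modes are infinitely far apart, and $(q,x)+h=(q,x+h)$. The *height* of $(q,x)$ in direction $\nu$ is $\nu\cdot x$.

An infinite play satisfies a *parity* objective if the largest priority that occurs infinitely often is even. Turn-based parity games with finitely many priorities are determined, with positional winning strategies [10]. The first-order theory of the real field with algebraic constants is decidable, and algebraic witnesses can be computed [17].

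## 3. NS-CSGs with a perception margin

We combine the local states of the two agents into one finite set $\mathit{Loc}$, and their percepts into one finite set $\mathit{Per}$.

**Definition 1 (Affine NS-CSG).** An *affine NS-CSG* $\mathsf C$ has state space $\mathit{Loc}\times\mathbb R^d$ and consists of:

- a perception function $\mathit{obs}:\mathit{Loc}\times\mathbb R^d\to\mathit{Per}$;
- nonempty finite action sets $A_1(\ell,p)$ and $A_2(\ell,p)$;
- for each $\ell$, $p$ and joint action, a finitely supported distribution over *outcomes*, each consisting of a new local state and a map $x\mapsto Rx+a$;
- a set of *failing* pairs $(\ell,p)$, at which play stops.

This includes the model of [1] with affine environment maps, once failing pairs are designated.

**Definition 2 (Margin).** For $\eta\ge0$, let $\mathit{Per}_\eta(\ell,x)=\mathit{obs}(\ell,x+B_\eta)$. In each step of the game $\mathsf C_\eta$, agent 2 first announces a percept in $\mathit{Per}_\eta(\ell,x)$. The agents then choose actions simultaneously, and an outcome is drawn and applied exactly.

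Thus $\mathsf C_0$ has exact perception. The game $\mathsf C_\eta$ accounts for any approximation of the classifier's preimages that is accurate to within distance $\eta$.

**Assumption 1.**

1. There is a bounded set outside which $(\ell,\mathit{obs}(\ell,x))$ is failing for every $\ell$.
2. The linear parts $R$ generate a finite group. In particular, all maps may be translations.

**Example 1.** Two vehicles move at constant speed in a bounded car park and turn through multiples of $2\pi/k$. The headings are local states, and the positions form a point of $\mathbb R^4$. A perceived collision or a departure from the car park is a failure. Assumption 1 holds for every $k$, although the displacements generate a dense group when, for example, $k=8$. ■

### 3.1. Objectives and strategies

For $f:\mathit{Loc}\times\mathbb R^d\to[0,1]$, define

$$[T_\eta f](\ell,x)=\max_{p\in\mathit{Per}_\eta(\ell,x)}\ \min_{\sigma\in\mathbb P(A_1(\ell,p))}\ \max_{a_2\in A_2(\ell,p)}\mathbb E[f(\text{next state})],$$

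where the term for a failing pair is $1$. Let $V_\eta=\lim_n T_\eta^n0$. Each state has finitely many successors, so $T_\eta V_\eta=V_\eta$.

If $T_\eta u\le u$, the minimising mixed actions make $u$ a supermartingale, and the probability of failure is at most $u$. Since $T_\eta^n0$ is the value over $n$ steps, $V_\eta$ is the least probability of failure that agent 1 can guarantee.

Given a set of goal local states, $P_\eta$ denotes the value for agent 1 of the probability of reaching the goal before failing. By the same argument, it is the limit of its finite-horizon values and satisfies its one-step equation.

Given priorities on $\mathit{Loc}$, agent 1 *surely wins* if it has a strategy under which every play avoids failure and satisfies the parity objective. This covers all $\omega$-regular objectives, by taking a product with a deterministic parity automaton.

A strategy is *polyhedral* if it is stationary and, for each local state and percept, its mixed action is a polyhedral function of $x$.

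### 3.2. Main results

**Theorem 1 (Polyhedral strategies).** Let $\mathsf C$ satisfy Assumption 1, and let $0\le\eta'<\eta$.

1. For every $\varepsilon>0$ there is a polyhedral function $u$ with $T_{\eta'}u\le u\le V_\eta+\varepsilon$. Agent 1 has a polyhedral strategy that fails in $\mathsf C_{\eta'}$ with probability at most $u(s)$ from every state $s$.
2. For every parity objective, one deterministic polyhedral strategy surely wins $\mathsf C_{\eta'}$ from all states from which agent 1 surely wins $\mathsf C_\eta$.

**Theorem 2 (Algorithms).** Suppose also that the probabilities and maps are algebraic and that $\mathit{obs}$ is semialgebraic with algebraic coefficients. Given an algebraic state $s$ and rationals $0\le\eta'<\eta$ and $\varepsilon>0$, one can:

1. compute $y$ with $V_{\eta'}(s)\le y\le V_\eta(s)+\varepsilon$, and a polyhedral strategy that fails from $s$ in $\mathsf C_{\eta'}$ with probability at most $y$;
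2. compute $y$ with $P_\eta(s)-\varepsilon\le y\le P_{\eta'}(s)$;
3. for a parity objective, either compute a polyhedral strategy that surely wins $\mathsf C_{\eta'}$ from $s$, or establish that agent 1 does not surely win $\mathsf C_\eta$ from $s$.

**Theorem 3 (Rotations).** From a two-counter machine one can compute a deterministic turn-based affine NS-CSG in $\mathbb R^3$, with an initial state and a Büchi objective, such that:

- Assumption 1(1) holds, and perception only tests membership of a cube;
- each map is a translation over $\mathbb Q(\sqrt2)$ or one of two fixed rational rotations;
- if the machine does not halt, agent 1 surely wins $\mathsf C_1$;
- if the machine halts, agent 1 does not surely win $\mathsf C_0$.

Hence Theorem 2(3) is false without Assumption 1(2).

**Remark 1.** The gap between the margins cannot be removed. Store a counter $n$ as the fractional part of $n\sqrt2$. With exact perception, incrementing and decrementing are translations selected by a threshold, and the zero test is $x=0$. Two coordinates simulate a two-counter machine [18], so $V_0$ cannot be approximated even when the agents have no choices.

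## 4. Game structures and certificates

Let $\Sigma=Q\times\mathbb R^d$. A *move* is a map $e(q,x)=(f_e(q),x+a_e)$. Moves commute with translations.

**Definition 3 (Arena).** An *arena* $\mathsf G$ is a finite set of *options*. Each option $o$ has an open *guard* $U_o\subseteq\Sigma$, a finite set $E_o$ of moves and a priority. It is *terminal* if $E_o=\emptyset$.

At a state $s$, Eve chooses an option whose guard contains $s$, and loses if there is none. She wins at once if the option is terminal. Otherwise Adam applies a move in $E_o$. Infinite plays are decided by the parity objective.

Eve wins *robustly* from $s$ if she still wins when each $U_o$ is replaced by some compact subset $K_o$.

**Definition 4 (Certificate).** A *certificate* is a finite directed graph in which each node $n$ carries an option $o_n$ and a polytope $X_n\subseteq U_{o_n}$, such that:

- $e(X_n)\subseteq\bigcup_{n\to n'}X_{n'}$ for every $e\in E_{o_n}$;
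- nodes with terminal options have no outgoing edges;
- the largest priority on every cycle is even.

It *covers* $\bigcup_nX_n$. We write $\mathrm{Cert}(\mathsf G)$ for the set of states covered by some certificate.

Eve wins from a covered state by following a path of nodes whose polytopes contain the successive states.

**Lemma 1 (Closure).**

1. $\mathrm{Cert}(\mathsf G)$ is open, and each of its compact subsets is covered by a single certificate.
2. Suppose $\mathsf G'$ is obtained from $\mathsf G$ by adding terminal options with guards inside $\mathrm{Cert}(\mathsf G)$, or by making options terminal and restricting their guards to states whose successors all lie in $\mathrm{Cert}(\mathsf G)$. Then $\mathrm{Cert}(\mathsf G')\subseteq\mathrm{Cert}(\mathsf G)$.

*Proof.* Adding the same small cube, centred at the origin, to every polytope preserves a certificate. So does taking a disjoint union of certificates. This gives (1).

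For (2), take a certificate of $\mathsf G'$. Use (1) to cover the polytopes of its new terminal nodes, or their images under the original moves, by one certificate of $\mathsf G$. Delete the nodes of added options and redirect their incoming edges to all nodes of this second certificate. Give the nodes of modified options edges to all its nodes. No new cycle is created. □

**Lemma 2 (Discrete heights).** Suppose the heights of $Z\subseteq\Sigma$ in a unit direction $\nu$ form a finite set $\Lambda$. For all sufficiently small $\varepsilon>0$ and all $|b|\le\varepsilon$, if $s$ has height in $\Lambda+b$ and $e(s)$ is within $\varepsilon$ of $Z$, then $e(s)$ has height in $\Lambda+b$.

*Proof.* Take $2\varepsilon$ smaller than every nonzero number $|\lambda+\nu\cdot a_e-\lambda'|$ with $\lambda,\lambda'\in\Lambda$. □

**Slices.** Let $H$ consist of the states whose heights lie in a given finite set. Let $H'\supseteq H$ also include the heights reachable from $H$ in one move. We will restrict the guards of an arena to $H$ and add terminal *exit* options with guards in $H'$. Treating each hyperplane of $H'$ as a mode gives an arena of dimension $d-1$, which we call a *slice*. Polytopes may have empty interior, so a certificate of the slice is also a certificate of the original arena with those exits.

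## 5. Flat contact

The *gauge* of a bounded open convex set $D\ni0$ is $g(z)=\inf\{t>0:z\in tD\}$. It is positively homogeneous, subadditive, Lipschitz and differentiable almost everywhere.

**Lemma 3 (Few heights).** Let $W\subseteq Q\times\mathbb R^n$ be compact and let $g$ be a gauge. Let $K\ni0$ be a compact convex set of positive volume. Define

$$\rho(u)=\min_{s\in W}g(u-s),\qquad R(z)=\{s\in W:\rho(s+2z)\ge2g(z)\},$$

where the minimum is over the mode of $u$. Then, for a set of $z\in2K$ of positive measure, $\nabla g(z)$ exists and $R(z)$ has finitely many heights in that direction.

*Proof.* Put $\Delta(a,b)=g(a)+g(b)-g(a+b)$. For $\varepsilon>0$, define

$$c_\varepsilon(a)=\operatorname{vol}\{b\in2K:\Delta(a,b)\le\varepsilon\},$$

$$I(z)=\{a\in K:z-a\in K,\ \Delta(a,z-a)\le\varepsilon\},\qquad f(z)=\int_{I(z)}\frac{da}{c_{2\varepsilon}(a)}.$$

*Bounds on $f$.* If $a,a'\in I(z)$, then
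$$2g(z)\le g(a+a')+g(z-a)+g(z-a'),$$
which gives $\Delta(a,a')\le2\varepsilon$. Thus $\operatorname{vol}I(z)\le c_{2\varepsilon}(a)$ for every $a\in I(z)$, and so $f\le1$.

Since $\Delta(a,b)\le g(b)+g(-b)$, we have $c_\varepsilon(a)\ge C\varepsilon^n$ for $\varepsilon\le1$, with $C>0$ independent of $a$. By telescoping, there are infinitely many $\varepsilon=2^{-i}$ for which the mean of $\log(c_{2\varepsilon}/c_\varepsilon)$ over $K$ is at most $(n+1)\log2$. We consider only these $\varepsilon$.

Subadditivity gives $\Delta(a,b/2)\le\Delta(a,b)$. Hence, by Fubini's theorem and Jensen's inequality,

$$\int_{2K}f\ \ge\ 2^{-n}\int_K\frac{c_\varepsilon(a)}{c_{2\varepsilon}(a)}\,da\ \ge\ 2^{-2n-1}\operatorname{vol}K=:c_0.\tag{1}$$

*Overlaps.* Suppose $u=s+a$ with $s\in R(z)$ and $a\in I(z)$. From $2g(z)\le\rho(s+2z)\le\rho(u)+g(z-a)+g(z)$ we obtain

$$g(a)-\varepsilon\le\rho(u)\le g(a).\tag{2}$$

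Suppose also that $u=s'+a'$ with $s'\in R(z')$ and $a'\in I(z')$. Then

$$2g(z)\le g(s+2z-s')\le g(a'+z)+g(z-a).$$

Together with (2), this yields
$$g(a'+z)\ge g(z)+g(a)-\varepsilon\ge g(z)+g(a')-2\varepsilon.$$
Writing $J(u)=\{z\in2K:u\in R(z)+I(z)\}$, we conclude that

$$\operatorname{vol}J(u)\le c_{2\varepsilon}(a')\tag{3}$$

for every such representation $u=s'+a'$.

*Counting.* Let $\nu=\nabla g(z)$. We have $\nu\cdot z=g(z)$, and $\nu\cdot b\le g(b)$ for all $b$. Hence $g(a)-\varepsilon\le\nu\cdot a\le g(a)$ for $a\in I(z)$. By (2), the sets $s+I(z)$ and $s'+I(z)$ are disjoint whenever $s,s'\in R(z)$ have heights at least $3\varepsilon$ apart.

Fix an integer $k\ge1$ with $k\ge2\operatorname{vol}(W+K)/c_0$. Let $A_\varepsilon$ be the set of points $z\in2K$ at which $\nabla g(z)$ exists and $R(z)$ has $k$ heights that are pairwise at least $3\varepsilon$ apart. This set is relatively closed among the points of differentiability, so it is measurable. Disjointness and (3) give

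$$k\int_{A_\varepsilon}f\ \le\ \int_{\{u:\ \operatorname{vol}J(u)>0\}}\int_{J(u)}\frac{dz\,du}{\operatorname{vol}J(u)}\ \le\ \operatorname{vol}(W+K).$$

The omitted pairs $(u,z)$, with $z\in J(u)$ and $\operatorname{vol}J(u)=0$, form a null set.

By (1) and $f\le1$, the set $2K\setminus A_\varepsilon$ has volume at least $c_0/2$. These sets decrease as $\varepsilon$ decreases, so their intersection has positive measure. At almost every point $z$ of it, $R(z)$ has fewer than $k$ heights. □

**Lemma 4 (Flat contact).** Let $W\subseteq Q\times\mathbb R^n$ be compact and $Y\subseteq Q\times\mathbb R^n$ closed, with $n\ge1$. Put

$$Z(z)=\{s\in W:s+z\in Y\},\qquad\Omega=\{z:Z(z)=\emptyset\}.$$

Every open set $\mathcal O$ that meets $\partial\Omega$ contains a point $z\in\partial\Omega$ such that $Z(z)$ is nonempty and has finitely many heights in some direction $\nu\ne0$.

Moreover, given a line through the origin, we may require that either $\nu$ is not on that line, or $\Omega$ contains an open half-ball centred at $z$ whose flat side is orthogonal to $\nu$.

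*Proof.* The set $\Omega$ is open. So is $\Omega_C=\{h:h+C\subseteq\Omega\}$ for every nonempty compact $C$.

*Reduction to a convex set.* Consider triples consisting of such a set $C$, an open ball $B$ and a subspace $L$, with the following properties:

- $B$ meets $\partial\Omega_C$, and $B+C\subseteq\mathcal O$;
- any two points of $B$ that differ by a vector in $L$ are both inside or both outside $\Omega_C$.

There is such a triple with $C=L=\{0\}$. Choose one with $\dim L$ maximal. We claim that every component of $\Omega_C\cap B$ is convex.

Suppose not. Components are polygonally connected, so there are segments $[c,a_1]$ and $[c,b_1]$ in $\Omega_C\cap B$ with $[a_1,b_1]\not\subseteq\Omega_C$. Put $a_t=c+t(a_1-c)$ and $b_t=c+t(b_1-c)$. Let $[a,b]$ be the first segment $[a_t,b_t]$ that is not contained in $\Omega_C$. Its endpoints lie in $\Omega_C$, so $b-a\notin L$.

Let $C'=C+[0,b-a]$. Then $a\notin\Omega_{C'}$. Small balls about $a$ and $b$ lie in $\Omega_C$, which has two consequences. First, $a_t\in\Omega_{C'}$ for slightly smaller $t$, so $a\in\partial\Omega_{C'}$. Second, near $a$, membership of $\Omega_{C'}$ is unchanged by small shifts along $b-a$. It is also unchanged by small shifts in $L$. A small ball about $a$ therefore gives a triple with subspace $L+\mathbb R(b-a)$, contradicting maximality.

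*The convex case.* Let $D$ be a component of $\Omega_C\cap B$, and let $W'=W+C$. The set $\partial D\cap B$ is nonempty and disjoint from $\Omega_C$. By translating $C$ in one direction and $B,D$ in the other, we may assume that $0\in D$. Let $g$ be the gauge of $D$.

Choose $K\subseteq D/4$ to be the convex hull of the origin and a small closed ball, so that every ray from the origin through $K\setminus\{0\}$ leaves $D$ at a point of $B$. Apply Lemma 3 to $W'$, $g$ and $K$. Take a nonzero point $z_0$ that it provides, and put $\zeta=z_0/g(z_0)$ and $\nu=\nabla g(z_0)$.

The set $W'+D$ misses $Y$. So if $s\in W'$ and $s+\zeta\in Y$, then $\rho(s+\zeta)\ge1$, and hence
$$\rho(s+2z_0)\ge1-g(\zeta-2z_0)=2g(z_0).$$
All such $s$ lie in $R(z_0)$, and so have finitely many heights.

Since $\zeta\notin\Omega_C$, there is $c\in C$ with $Z(\zeta+c)\ne\emptyset$. As $D+c\subseteq\Omega$, the point $z=\zeta+c$ has the required properties.

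For the last assertion, note that at most two vectors on the given line occur as gradients of $g$. For each of them, $\{x:g(x)=\nu\cdot x\}$ is a convex cone, so its boundary is null. Choose $z_0$ outside these boundaries. If $\nu$ is on the line, then $g$ is linear near $\zeta$, and $D+c$ contains the required half-ball. □

## 6. Sure winning

**Theorem 4 (Completeness of certificates).** If Eve wins an arena $\mathsf G$ robustly from $s_0$, then $s_0\in\mathrm{Cert}(\mathsf G)$.

*Proof.* We use induction on the dimension $d$ and, within each dimension, on the number of priorities of non-terminal options. If all options are terminal, a single node with polytope $\{s_0\}$ suffices. Otherwise let $c$ be the largest such priority.

Let $K_o$ be the compact guards, and let $W$ be the bounded set of states from which Eve wins with these guards. Her winning strategies keep the play in $W$. Choose $r>0$ with $K_o+B_r\subseteq U_o$ for all $o$. For $s\in W$ and $|h|\le r$, Eve wins robustly from $s+h$ by copying a winning strategy from $s$.

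For an open set $V$, we use two modified arenas:

- $\mathsf G+V$ has an additional exit option with guard $V$.
- $\mathsf G[V]$ makes the options of priority $c$ terminal, and restricts their guards to states whose successors all lie in $V$.

The induction hypothesis applies to $\mathsf G[V]$.

**Odd $c$.** Put $V=\mathrm{Cert}(\mathsf G)$, and fix a strategy that wins from $s_0$ with the compact guards. Call a history of this strategy *bad* if its last state $s$ satisfies $s+h\notin V$ for some $|h|<r$.

We claim that every bad history has a bad extension that ends immediately after the next option of priority $c$. Suppose this fails, and translate the continuation of the strategy by $h$. The states reached after the next such option then have distance at least $r-|h|$ from the complement of $V$. So Eve wins $\mathsf G[V]$ robustly from $s+h$. Induction and Lemma 1 give $s+h\in V$, a contradiction.

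A bad initial history would thus extend to a play with priority $c$ infinitely often, which Eve loses. Hence the initial history is not bad, and $s_0\in V$.

**Even $c$.** Put

$$V_0=W+B^\circ_{r/4},\qquad V=\mathrm{Cert}(\mathsf G+V_0).$$

Then $\overline W\subseteq V_0\subseteq V$, and $\mathrm{Cert}(\mathsf G+V)\subseteq V$ by Lemma 1. We first prove that

$$\overline W+B_{r/2}\subseteq V.\tag{4}$$

This is immediate if $d=0$. Suppose that $d\ge1$ and (4) fails. Apply Lemma 4 to $\overline W$ and $Y=\Sigma\setminus V$. The set $\Omega$ contains $0$ but not all of $B_{r/2}$. So there is $|z|<r$ for which $Z=Z(z)$ is nonempty and has a finite set $\Lambda$ of heights in a unit direction $\nu$.

Let $N$ be the open $\varepsilon$-neighbourhood of $Z$, with $\varepsilon$ as in Lemma 2. The compact set $(\overline W\setminus N)+z$ lies in $V$. Fix $s\in Z$, and choose $s'\in W$ so close to $s$ that $h=z+s-s'$ satisfies

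$$|s-s'|<\varepsilon,\qquad|h|<r,\qquad(\overline W\setminus N)+h\subseteq V.$$

From $s+z=s'+h$, let Eve copy a winning strategy from $s'$, and exit as soon as the copied play leaves $N$. This wins $\mathsf G+V$ robustly. By Lemma 2, the copied play has heights in $\Lambda+\nu\cdot(s'-s)$ while it remains in $N$. Eve therefore wins robustly in a slice.

Induction on the dimension gives $s+z\in\mathrm{Cert}(\mathsf G+V)\subseteq V$. This contradicts $s\in Z$ and proves (4).

By (4), one certificate $\Gamma_1$ of $\mathsf G+V_0$ covers $\overline W+B_{r/2}$. From every state of $V_0$, a translated strategy wins $\mathsf G[W+B^\circ_{r/2}]$ robustly. By induction and Lemma 1, one certificate $\Gamma_2$ of that arena covers the polytopes of all exit nodes of $\Gamma_1$.

Delete these exit nodes, and redirect their incoming edges to all nodes of $\Gamma_2$. At the nodes of $\Gamma_2$ whose options were made terminal, restore the moves and add edges to all nodes of both graphs. All images are covered. Every new cycle passes through priority $c$, which is even and largest. The result is a certificate of $\mathsf G$ that covers $s_0$. □

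## 7. Values of stochastic arenas

Adjoin to $\Sigma$ two isolated states $\mathbf0$ and $\mathbf1$, which translations fix. We now also allow the constant moves to these states. Robust bounds and certificate functions, defined below, take the values $0$ and $1$ there.

**Definition 5 (Stochastic arena).** A *stochastic arena* has a finite set $E$ of moves, a compact metric space $O$ of options, open guards $U_o\subseteq\Sigma$, and finitely many continuous maps $o\mapsto\mu_{o,j}\in\mathbb P(E)$. We write

$$[\mu f](s)=\sum_e\mu(e)f(e(s)),\qquad T_of=\max_j\mu_{o,j}f.$$

An option represents a mixed action of the minimiser, and $j$ represents the opponent's reply.

**Definition 6 (Robust bound).** A function $v$ with values in $[0,1]$ is a *robust bound* if there are a compact set $\mathcal K\subseteq\Sigma\times O$ and $r>0$ such that:

- $s+B_r\subseteq U_o$ for every $(s,o)\in\mathcal K$;
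- for each $s\in\Sigma$ with $v(s)<1$, some $(s,o)\in\mathcal K$ satisfies $T_ov(s)\le v(s)$.

**Definition 7 (Value certificate).** A *value certificate* is a finite set of nodes $(X_n,o_n,y_n)$, where $X_n\subseteq U_{o_n}$ is a polytope and $y_n\in[0,1]$. Its function
$$u(s)=\min\big(\{1\}\cup\{y_n:s\in X_n\}\big)$$
must satisfy $T_{o_n}u\le y_n$ on $X_n$ for every $n$.

Let $\varphi$ be the pointwise infimum of all certificate functions.

**Lemma 5 (Compactness).** The function $\varphi$ is upper semicontinuous. Suppose finitely many inequalities of the form $\varphi<y$ or $\mu\varphi<y$ hold, each on a compact set. Then they all hold with $\varphi$ replaced by one certificate function.

*Proof.* Adding the same small centred cube to every polytope preserves a value certificate. It extends an upper bound at a point to a neighbourhood of that point. A finite union of value certificates is a value certificate whose function is the minimum of theirs. The claims follow by taking finite subcovers. □

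**Theorem 5 (Completeness of value certificates).** For every robust bound $v$ and every $\varepsilon>0$, some value certificate satisfies $u\le v+\varepsilon$.

*Proof.* We use induction on $d$.

**Regularisation.** The function $\hat v(s)=\inf_h\{v(s+h)+2|h|/r\}$ is Lipschitz and at most $v$. If $\hat v(s)<1$, take a minimising sequence $h_i\in B_{r/2}$, and options $o_i$ for $v$ at $s+h_i$. Then
$$T_{o_i}\hat v(s)\le v(s+h_i)+2|h_i|/r.$$
Passing to a convergent subsequence shows that $\hat v$ is a robust bound, with compact set $\mathcal K+B_{r/2}$ and radius $r/2$.

We may therefore assume that $v$ is Lipschitz. It equals $1$ outside a compact set, so by Lemma 5 it suffices to prove $\varphi\le v$. Suppose this fails.

**Touching $\varphi$ from above.** Choose $\kappa\in(0,1)$ so small that $w=v+\kappa v(1-v)$ is still below $\varphi$ somewhere. The function

$$M(h)=\sup_{s\in\Sigma}\{\varphi(s+h)-w(s)\}$$

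is Lipschitz, and $M(0)>0$. Whenever $M(h)>0$, the maximisers form a nonempty compact subset of $\{v<1\}$.

Apply Lemma 4 in dimension $d+1$, with the vertical line. For the compact set take the graph of $w$ over the closure of $\{s\in\Sigma:v(s)<1\}$. For the closed set take $\{(s,y):y\le\varphi(s)\}$. Near $(0,M(0))$, the set $\Omega$ is the region strictly above the graph of $M$.

We obtain $|h|<r/2$ with $m=M(h)>0$, and one of two conclusions. Either $\nu\cdot x+\nu_0w(q,x)$ takes finitely many values on the maximisers, for some $\nu\ne0$ and some $\nu_0$, or $M$ has a local maximum at $h$.

Let $c$ be the value of $v$ at some maximiser, and define

$$\psi(s+h)=m+w(s)+\kappa(v(s)-c)^2=m+\kappa c^2+(1+\kappa-2\kappa c)\,v(s).$$

Then $\psi\ge\max(\varphi,m)$. The set $Z=\{\psi=\varphi\}$ is a nonempty compact subset of $\Sigma$, on which both functions equal a constant $t>0$.

The function $\psi$ is an increasing affine function of a translate of $v$. So each state $s$ near $Z$ has an option $o(s)$ with

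$$T_{o(s)}\psi(s)\le\psi(s),\qquad s+B_{r/2}\subseteq U_{o(s)},\tag{5}$$

and the pairs $(s,o(s))$ lie in the compact set $\mathcal K+h$. The two conclusions become:

- **(a)** $Z$ has finitely many heights in some direction;
- **(b)** $\varphi\le t\le\psi$ on a neighbourhood of $Z$.

To obtain (b), take $s\in Z-h$ and small $k$. Then $\varphi(s+h+k)-w(s)\le M(h+k)\le m$ and $\varphi(s+h)-w(s+k)\le M(h-k)\le m$. When $d=0$, case (b) always holds.

Let $N$ be a sufficiently small open neighbourhood of $Z$, and put
$$F=\{e(s):s\in\overline N,\ e\in E\}\setminus N.$$
This compact set misses $Z$. So there is $\gamma\in(0,m/3]$ with

$$\varphi\le\psi-3\gamma\quad\text{on }F.\tag{6}$$

Fix $s_1\in Z$. In each case we construct a certificate with value less than $t$ at $s_1$, which contradicts $\varphi(s_1)=t$.

**Case (a).** Form the slice $H\subseteq H'$ determined by the heights of $Z$. By Lemma 2, a move from $H$ that lands in $N$ lands in $H$. For each $y\in[0,1]$, add an exit option with guard $\{\varphi<y\}$ that goes to $\mathbf1$ with probability $y$ and otherwise to $\mathbf0$.

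Define $v'=\min(1,\psi-\gamma)$ on $(N\cap H)\cup(F\cap H')$, and $v'=1$ elsewhere on $H'$. This is a robust bound for the slice:

- On $N\cap H$, use (5). We have $v'\le\psi-\gamma$ at every successor, including $\mathbf0$ and $\mathbf1$.
- On $F\cap H'$, where $v'<1$, use the exit $y=\psi-\gamma$. By (6), these choices lie in a compact subset of the open set $\{(s,y):\varphi(s)<y\}$.

By induction, the slice has a value certificate with value less than $t$ at $s_1$. By Lemma 5, its exit nodes can be replaced by a certificate of the original arena that is no larger on their polytopes. This gives the required certificate.

**Case (b).** Choose $N$ so that $\varphi\le t\le\psi$ on an open set $N'\supseteq\overline N$. Let $W=\{s\in N:\psi(s)=t\}$.

For $s\in W$, call a move $e$ *far* if $e(s)\notin N$. For each far move, choose $y_e\in\gamma\mathbb Z$ with

$$\psi(e(s))-2\gamma<y_e\le\psi(e(s))-\gamma.$$

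The *type* of $s$ records its far moves, the numbers $y_e$, and the supports of the $\mu_{o(s),j}$. It also records the cell containing $s$ in a fixed finite partition of $N$ into sets of diameter at most $r/4$. There are finitely many types. For each type $\tau$, choose a representative $s_\tau$ and put $o_\tau=o(s_\tau)$. Call $j$ *inner* if $\mu_{o_\tau,j}$ gives probability zero to the far moves.

We define an arena in the sense of Definition 3, with one option of priority $0$ for each type $\tau$. Its moves are those in the supports of the inner distributions. Its guard is the open set

$$\{s\in U_{o_\tau}:\ \varphi(e(s))<y_e\text{ for far }e,\ \ e(s)\in N'\text{ for all other }e\}.$$

By (5), (6) and the continuity of $\psi$, this guard contains the closure of the set of states of type $\tau$.

At such a state $s$ and for inner $j$, the distribution $\mu_{o(s),j}$ leads only to states where $\psi\ge t$, and the mean of $\psi$ is at most $t$. So all these states lie in $W$. The distribution $\mu_{o_\tau,j}$ has the same support. Hence Eve wins robustly from $s_1$ by always choosing the current type. Theorem 4 gives a certificate covering $s_1$, with polytopes $X_n$ and types $\tau_n$.

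Now let $\mu=\mu_{o_\tau,j}$, where $j$ is not inner. Throughout the guard of $\tau$,

$$\mu\varphi\ \le\ t+\sum_{e\text{ far}}\mu(e)(y_e-t)\ \le\ t-\gamma\sum_{e\text{ far}}\mu(e).$$

The second inequality uses $\mu\psi(s_\tau)\le t$ and $\psi\ge t$ on $N$. There are finitely many pairs $(\tau,j)$, so some $y\in[0,t)$ exceeds all these bounds.

By Lemma 5, one value certificate $u$ satisfies all the corresponding inequalities $\mu u<y$ on the polytopes $X_n$. Add the nodes $(X_n,o_{\tau_n},y)$ to it. The inner distributions also satisfy the required inequality, because they stay in $\bigcup_nX_n$. The resulting certificate has value at most $y<t$ at $s_1$. □

## 8. Strategy synthesis

**Reduction to translations.** Add to the local state the product $R$ of the linear parts applied so far, and use the coordinate $\xi=R^{-1}x$. The map $x\mapsto R'x+a$ becomes

$$(R,\xi)\mapsto\big(R'R,\ \xi+(R'R)^{-1}a\big).$$

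By Assumption 1(2), there are finitely many modes. Guards pull back along $(\ell,R,\xi)\mapsto(\ell,R\xi)$, preserving openness, compactness and positive radii. Certificates project along this map, because it commutes with the moves. It therefore suffices to treat translations.

*Proof of Theorem 1.* An option consists of a local state $\ell$, a nonempty set $P$ of percepts that do not fail at $\ell$, and a mixed action of agent 1 for each $p\in P$. It has one distribution for each $p\in P$ and each action of agent 2. Its guard is the interior of
$$\{(\ell,x):\mathit{Per}_{\eta'}(\ell,x)\subseteq P\}.$$

The closure of $\{(\ell,x):\mathit{Per}_\eta(\ell,x)\subseteq P\}$ is compact by Assumption 1(1). Its $r$-neighbourhood lies in the guard for every $r<\eta-\eta'$.

Hence $V_\eta$ is a robust bound, and Theorem 5 provides $u$. At a state where $u<1$, agent 1 uses the option of the first node that attains $u$. This strategy is polyhedral and shows that $T_{\eta'}u\le u$, which proves (1).

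For (2), use only options with deterministic actions. Give each the priority of $\ell$ and all its moves of positive probability. A surely winning strategy in $\mathsf C_\eta$ wins this arena robustly. By translation, Eve wins robustly from every point of the compact closure of the winning set. Theorem 4 and Lemma 1 give one certificate covering that closure.

Consider the finite partition generated by its polytopes. At a cell contained in $X_n$, Eve may choose $o_n$, and Adam then chooses any cell that meets an image under a move. Following the certificate wins this finite parity game from all covered cells. A positional winning strategy in it is the required polyhedral strategy. □

*Proof of Theorem 2.* Say that a certificate has *size at most $n$* if it has at most $n$ nodes and each polytope has at most $n$ vertices. The guards above are semialgebraic. So the existence of a certificate of size at most $n$, covering $s$ or with a prescribed bound at $s$, is a first-order statement over the reals. It can be decided, and a witness can be computed.

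For (1), use the following procedure.

> **Algorithm 1 (Undiscounted safety synthesis).** For $n=1,2,\dots$:
> 1. Compute $L_n=[T_\eta^n0](s)$ on the finite game tree.
> 2. Search for a value certificate for margin $\eta'$, of size at most $n$, with $u(s)\le L_n+\varepsilon$.
> 3. If there is one, return $u(s)$ and its strategy.

Any output satisfies the stated bounds. The procedure terminates because $L_n\to V_\eta(s)$ and some certificate has $u(s)\le V_\eta(s)+\varepsilon/2$.

For (2), agent 2 is the minimiser. At a local state $\ell$ outside the goal, an option consists of a percept $p$ and a mixed action, with one distribution for each action of agent 1. A failing percept leads to $\mathbf0$, and goal states have no options. The guard is

$$\{(\ell,x):\operatorname{dist}(x,\mathit{obs}(\ell,\cdot)^{-1}(p))<\eta\}.\tag{7}$$

Every value certificate bounds $P_\eta$ from above. Take a closed ball that contains $s$ and all successors of states with an available non-failing percept. The function equal to $P_{\eta'}$ on this ball and to $1$ outside it is a robust bound. We compute the finite-horizon values $y$ for margin $\eta'$ while searching for a certificate with $u(s)\le y+\varepsilon$. By Theorem 5 the search succeeds, and $y$ has the stated bounds.

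For (3), sure winning is a turn-based game. Agent 2 chooses a percept, agent 1 chooses an action, and agent 2 then chooses its own action and an outcome of positive probability.

Besides the arena for agent 1, form an arena in which agent 2 plays the role of Eve. An option is a percept together with a reply to each action of agent 1. It is terminal if the percept fails, its guard is (7), and all priorities are increased by one. A certificate covering $s$ shows that agent 1 does not surely win $\mathsf C_\eta$.

Search for certificates in both arenas. By determinacy, one agent wins the turn-based game with margin $(\eta+\eta')/2$. The states reachable from $s$ form a bounded set, so this agent wins its arena robustly. By Theorem 4, the search terminates. □

## 9. Undecidability with rotations

The idea of the reduction is that a rotation lets the opponent store arbitrarily small errors in a coordinate that agent 1 cannot correct.

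*Proof of Theorem 3.* The coordinates are $(x_0,x_1,x_2)$, initially zero. Perception reports failure outside $[-20,20]^3$. We use three gadgets.

- **Slide along $v$.** Here $v$ is a rational vector in the $(x_1,x_2)$-plane. Agent 1 adds $\pm v$ or $\pm\sqrt2\,v$ repeatedly and chooses when to stop. Only the local states inside slides are non-accepting, and each slide ends in an accepting state. The Büchi objective thus requires every slide to end.
- **Check $x_i$**, for $i=1,2$. Agent 2 either lets play continue or *collects*. To collect, it rotates the $(x_0,x_i)$-plane by $\arccos(3/5)$ as often as it wishes, after which a new round begins.
- **Multiply by $c$.** Slide along $(0,-1,1)$, check $x_1$, slide along $(0,c,-1)$, and check $x_2$. If $x_2$ starts at zero and both checked values are zero, then $x_1$ is multiplied by $c$.

A round begins with slides along $(0,1,0)$ and $(0,0,1)$, checks of $x_1$ and $x_2$, and the addition of $1$ to $x_1$. It then simulates the machine from its initial configuration. Counters $(m,n)$ are represented by $x_1=2^{-m}3^{-n}$ and are updated by multiplying by $1/2$, $1/3$, $2$ or $3$. The halting instruction is failing.

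At a zero test, agent 1 announces the answer, and agent 2 may accept or challenge it. To defend the claim $m=0$, agent 1 multiplies by $3$ any number of times. To defend $m>0$, it multiplies by $2$ once, and then by $2$ or $3$ any number of times. In both cases $1$ is then subtracted from $x_1$, the coordinate $x_1$ is checked, and a new round begins. Tests of $n$ are symmetric.

Call the values of $(x_1,x_2)$ *ideal* when every slide ends with its checked coordinate exactly zero. With ideal values, the final check of a challenge can be made zero exactly when the claim is true.

*The machine does not halt.* The set $\mathbb Z+\sqrt2\,\mathbb Z$ is dense, so a slide can approach any point of its line. Its steps can be ordered so that it stays within $\sqrt2|v|$ of the segment travelled.

Agent 1 answers truthfully. In round $k\ge1$, it first brings $x_1$ and $x_2$ close to zero, and in each later slide it aims at the ideal value of $x_2$. Such a slide changes the error in $x_1$ by at most three times the sum of the old and new errors in $x_2$. By choosing small, summable tolerances, agent 1 keeps every checked value in round $k$ below $2^{-k}$ in absolute value.

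Each round has at most one collection, so $x_0^2\le\sum_{k\ge1}4^{-k}<1$ at all times. Outside slides, the other coordinates have absolute value at most $2$. The play therefore stays in $[-10,10]^3$, and every slide ends. Agent 1 surely wins $\mathsf C_1$.

*The machine halts.* Agent 2 challenges the first false claim in each round. Consider the possible rounds with ideal values, cut off once $x_1>21$. There are finitely many, because the true run is finite and each multiplication in a challenge at least doubles $x_1$. Each ends at the halting instruction, with $x_1>21$, or with a nonzero final check.

Over boundedly many multiplications, the deviation from the ideal values is at most a constant times the largest absolute checked value. So there is $\gamma>0$ such that every round contains a failure, an endless slide, or a check with $|x_i|\ge\gamma$.

At such a check, agent 2 collects. The angle is an irrational multiple of $\pi$, so it can rotate until $x_0^2$ has increased by at least $\gamma^2/2$. No other move changes $x_0$. Unless agent 1 loses earlier, the play leaves the cube after finitely many rounds. Thus agent 1 does not surely win $\mathsf C_0$.

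The last assertion of the theorem follows from the undecidability of halting [18]. □

## 10. Conclusions

For bounded NS-CSGs with translation dynamics, the piecewise constant representation of [1] remains adequate without discounting, up to an arbitrarily small reduction of a perception margin. This holds for approximately optimal safety and for surely winning parity objectives, even when the reachable states are dense. For algebraic data and semialgebraic perception, it yields terminating algorithms. The margin cannot be dropped, and for Büchi objectives neither can the restriction on rotations.

Three questions remain open. The first is to bound the size of the certificates, which our compactness arguments do not do. The second is to approximate the optimal *probability* of a parity objective. The third is whether safety alone remains decidable, up to a margin, when the rotations generate an infinite group.
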